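# A Sharp Threshold for Network Inference from Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a contagion is released many times on an unknown network, each time from a random node, and that only the infection times are recorded. Such records, called traces, are a standard model for data on epidemics and on the spread of information. For graphs with $n$ nodes and maximum degree $\Delta$, Abrahao, Chierichetti, Kleinberg and Panconesi showed that the number of traces needed for exact recovery lies between $\Omega(n\Delta/\log^2\Delta)$ and $O(n\Delta\log n)$. We determine this number, including its leading constant. Whenever $\Delta\to\infty$ it equals $(4+o(1))\,n\Delta\log(n\Delta)/\log\Delta$, and with no degree restriction it equals $(8+o(1))n^2$. More precisely, we (1) give a polynomial-time estimator that recovers every graph above the threshold; (2) show that below the threshold every estimator fails on some graph with probability tending to one; and (3) find the exact exponent of the minimax number of misclassified pairs on both sides of the threshold. No incoherence, restricted eigenvalue or correlation decay condition is assumed.

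## 1 Introduction

Networks are often observed only through the processes that spread on them. A health agency learns when each person fell ill, but not who infected whom. A news aggregator sees when each site picked up a story, but not where the site found it. The *network inference* problem is to reconstruct the edges from such timestamps.

This paper studies the continuous-time model of [1, 8] with certain transmission. A uniformly random source is infected at time zero, and every infected node infects each of its neighbors at rate one. The resulting list of infection times is a *trace*. The *trace complexity* $m^*(n,\Delta)$ is the least number of independent traces from which some estimator recovers every $n$-node graph of maximum degree at most $\Delta$ with probability at least $1/2$.

The first two nodes of a trace are always adjacent. Later infections carry much weaker evidence. A single edge changes a node's infection rate by one, while its other, equally unknown, edges may contribute as much as $\Delta$. We ask exactly how much information these later infections contain in the worst case, and whether an efficient procedure can extract all of it. We show that

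$$m^*(n,\Delta)=(4+o(1))\,\frac{n\Delta\log(n\Delta)}{\log\Delta}\qquad(\Delta\to\infty),$$

and that this value is attained in polynomial time.

### 1.1 Relationship to Prior Work

The closest work is that of Abrahao et al. [1], who introduced trace complexity. They proved that $\Omega(n\Delta/\log^2\Delta)$ traces are necessary in the present model. They also showed that $O(n\Delta\log n)$ traces suffice for the First-Edge algorithm, which keeps only the first two nodes of each trace. To our knowledge these remain the best published bounds on $m^*(n,\Delta)$.

Smaller bounds are known under further assumptions. If every cascade reaches the whole graph, then $O(\Delta^9\log^2\Delta\,\log n)$ traces suffice [1]. Regularized likelihood methods have been analyzed under irrepresentability [5] and restricted eigenvalue conditions [16], and discrete-time cascades under correlation decay [14]. Lower bounds of order $\Delta\log n$ for related models appear in [14, 15]. Other work treats noisy times [11], or the recovery of particular substructures from few cascades [6, 13].

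Several of our tools have precedents. Handling a dependent design through bounded intensities, conditional second moments and martingale inequalities follows Hall et al. [9] and Mark et al. [12]. Using a Lasso residual as a score is due to Zhang and Zhang [18]. Orthogonal scores with sample splitting are developed in [3], and for counting processes in [4]. Sharp thresholds governed by a local test are familiar from community detection [2, 17]. We also use Harris's graphical representation [10].

### 1.2 Main Contributions

- We construct a polynomial-time estimator which, from $c\,n\Delta\log(n\Delta)/\log\Delta$ traces, misclassifies at most $(n\Delta)^{1-c/4+o(1)}$ pairs in expectation (Theorem 3.4).
- We prove that this exponent is optimal for every $c>0$, and that exact recovery fails with probability tending to one when $c<4$ (Theorem 3.5).
- We prove an inequality for the time an epidemic takes to pass through a given set of nodes, summed over sources (Lemma 3.1). It holds on every graph and is asymptotically tight on cliques. It is the reason that a single constant governs the worst case.

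### 1.3 Notation

The graph $G$ has vertex set $V$ and adjacency matrix $A$. The neighborhood of $u$ is $\partial u$, and $\|x\|_{\partial u}^2=\sum_{j\in\partial u}x_j^2$. Logarithms are natural. We set

$$N=n\Delta,\quad L=\log\Delta,\quad F=e^{\sqrt L},\quad \tau=\frac{\log L}{\Delta},\quad z=L\log n .$$

Thus $F$ exceeds every fixed power of $L$, while $F=\Delta^{o(1)}$ and $e^{\tau\Delta}=L$.

Throughout, $\Delta\le n-1$, $\Delta\to\infty$, and the number of traces is

$$m=(c+o(1))\,\frac{N\log N}{L}\tag{1.1}$$

for a fixed $c>0$. We put $\nu=m/n$. We write $a\lesssim b$ if $a\le L^Cb$ for an absolute constant $C$ and all large $\Delta$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $n^{-L+O(1)}$. This property survives union bounds of polynomial size. All estimates are uniform over graphs and vertices.

## 2 Model Formulation

Let $t_j$ be the infection time of $j$, and let $X_j(t)=\mathbf 1\{t_j\le t\}$. We identify $X(t)$ with the infected set. The counting process $X_u$ has intensity $(1-X_u)\sum_jA_{uj}X_j$. A trace eventually covers exactly the component of its source.

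The estimator is given $\Delta$. It divides the traces into two auxiliary batches of $\lfloor m/L\rfloor$ traces each and a main batch containing the rest.

### 2.1 First infections

From the first auxiliary batch we read off the components, and we declare pairs in different components to be non-edges. If fewer than $\Delta/F$ distinct vertices occur in second place among the traces started at $u$, we declare them to be the entire neighborhood of $u$. The pairs left undecided are called *tested pairs*.

The same batch gives a noisy, unbiased sketch of $A$. For each $u$, concatenate the waiting times until the first transmission in the traces started at $u$, and mark each arrival by the vertex infected. Let $B_{uj}$ be $1/\mu$ times the number of marks $j$ in $[0,\mu]$, where $\mu=(\log n)/L^3$. The second auxiliary batch gives an independent copy $B'$.

**Lemma 2.1.** *W.o.p. the components and the decisions above are correct, and both endpoints of every tested pair have degree at least $\Delta/F$. For every fixed $u$ and $x\in\mathbb R^V$, w.o.p.*

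$$\Big|\sum_j(B_{uj}-A_{uj})x_j\Big|\le L^5\|x\|_{\partial u}.\tag{2.1}$$

*The same bound holds for $B'$.*

### 2.2 Weights

Fix a tested pair $\{u,v\}$. Let $V'$ be its component with $u$ and $v$ removed, and let $k=|V'|$. We use the main traces whose source lies in $V'$. Define

$$g_u=\sum_{j\in V'}A_{uj}X_j,\qquad \hat g_u=\sum_{j\in V'}B_{uj}X_j,$$

and define $g_v,\hat g_v$ in the same way. Put

$$g=g_u+g_v,\qquad \gamma=F+\hat g_u+\hat g_v,\qquad w=\frac{2e^{-\tau\gamma}}{\gamma}.$$

The floor $F$ makes the weight $w$ saturate at low infection rates, so that no single event has much influence.

Cut each trace into blocks $(i\tau,(i+1)\tau]$, $i\ge0$. A block is *active* if both $u$ and $v$ are uninfected at its start, which we denote by $t_0$. Below, $\sum\int$ means an integral over a block, summed over all active blocks of all the traces used.

### 2.3 Regularized pairwise test

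To measure the influence of $v$ on $u$, define

$$\langle f,f'\rangle=\sum\int(1-X_u)\,w\,ff'\,dt,\qquad \|f\|^2=\langle f,f\rangle,$$

and center the infection of $v$ within each block:

$$\hat Z(t)=X_v(t)-\int_{t_0}^t(1-X_v)\hat g_v\,dr .$$

Solve the weighted Lasso

$$\hat\beta\in\arg\min_\beta\ \frac12\Big\|\hat Z-\sum_{j\in V'}\beta_jX_j\Big\|^2+\sum_{j\in V'}\lambda_j|\beta_j|,\tag{2.2}$$

with the observable penalties

$$\lambda_j=\Delta^{-1.1}\|X_j\|^2+F^{1/4}\langle wX_v,X_j\rangle+\Delta^{-0.6}\big(\|X_v\|^2+z\big).$$

Let $Y=\hat Z-\sum_j\hat\beta_jX_j$, and set

$$T_{v\to u}=\sum\int wY\,dX_u-\frac12\langle Y,X_v\rangle-\sum_{j\in V'}B'_{uj}\langle Y,X_j\rangle .$$

Integrands against $dX_u$ are evaluated at their left limits. We declare $\{u,v\}$ an edge if $T_{v\to u}+T_{u\to v}>0$. This completes the definition of the estimator $\hat G$.

The integrands are piecewise linear, and consecutive blocks containing no infection contribute identical terms. Problem (2.2) is a convex quadratic program. Hence $\hat G$ is computable in polynomial time, with the usual unit-cost treatment of real timestamps. The analysis uses only that the objective at $\hat\beta$ is at most its value at zero and that $|\langle Y,X_j\rangle|\le2\lambda_j$, so an approximate minimizer suffices.

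## 3 Statistical learning bounds

### 3.1 The information in a trace

Our first lemma says that an epidemic cannot pass quickly through a set unless many sources reach that set.

**Lemma 3.1.** *Consider a graph with $k$ vertices and maximum degree at most $\Delta$, and let $h(t)$ count the infected vertices of a nonempty set $W$. Let $K,M\ge1$ and $\bar t>0$ satisfy $\min(\Delta,|W|)\,\bar t\ge\log K$. Let $\ell$ be the length of the interval $\{t\le\bar t:1\le h(t)\le M\}$. Then for every $r\ge0$,*

$$\sum_s\mathbb E_s(\ell-r)_+\ \ge\ \log K-\Delta r-\frac{k\bar tK}{M},$$

*where $\mathbb E_s$ refers to the epidemic with source $s$.*

**Proof overview.**

- After time reversal, the sources that reach $W$ form a growing set $U$.
- Conditionally on the evolution of $U$, the largest expected number of vertices of $W$ reached by a source grows at exponential rate at most $\min(\Delta,|U|)$.
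- Delaying the reversed process by $r$ lowers the integral of this capped size by at most $\Delta r$ in expectation.

To apply the lemma to the test, we make one convention. In the analysis we clip $\hat g_u$ to the interval

$$\big[(g_u-L^5\sqrt{g_u})_+,\ g_u+L^5\sqrt{g_u}\big],$$

and likewise $\hat g_v$. By (2.1), w.o.p. this changes nothing on any configuration in the main batch, and all entries of $B$ are at most $1+L^5$. We condition on a sketch $B$ with this entrywise bound.

The clipped functions are nondecreasing in the infected set, and they change by at most $1+L^5$ when one vertex is added. Thus $w$ is nonincreasing, $\gamma\le3\Delta$, and

$$|\gamma-(g+F)|\le\frac{g+F}{L},\qquad \frac1\Delta\lesssim w\le\frac2F,\qquad w(g+1)\le3,\qquad w\sqrt g\le\frac3{\sqrt F}.\tag{3.1}$$

Since $-dw/d\gamma=w(\tau+1/\gamma)\lesssim w^2$, we also have

$$0\le w(x)-w(x')\lesssim w(x)^2\,|x'\setminus x|\qquad\text{for }x\subseteq x'.\tag{3.2}$$

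In an active block, let $X^\circ$ be the epidemic continued from $X(t_0)$ on the graph induced by $V'$. A superscript $\circ$ denotes evaluation along $X^\circ$. Put

$$H_u(t)=\int_{t_0}^tg_u^\circ\,dr,\qquad H_v(t)=\int_{t_0}^tg_v^\circ\,dr,\qquad H=H_u+H_v .$$

Note that $e^{H}\le L^2$. The information of the block, and the total information of the pair, are

$$I=\mathbb E\Big[\int w^\circ He^{-H}dt\ \Big|\ X(t_0)\Big],\qquad \mathcal I=\sum_{\text{active blocks}}I .$$

**Lemma 3.2.** *For a tested pair, w.o.p.*

*(a) $\mathcal I\gtrsim\nu k\tau^2$. In particular, $\mathcal I\ge10z$ if $k>\Delta F$.*

*(b) $\mathcal I\ge(2c-o(1))\log N$ if $k\le\Delta F$.*

### 3.2 Accuracy of the test

**Lemma 3.3.** *For a tested pair and any $y\ge0$,*

$$\mathbb P(\text{the test errs and }\mathcal I\ge y)\le e^{-(1/8-o(1))y}+n^{-L+O(1)} .$$

**Proof overview.**

- If all other edges were known, the statistic would have drift about $\pm\mathcal I/2$ and variance at most about $\mathcal I$.
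- Blocks are short, so the infection of $v$ barely affects any other given vertex within a block.
- The Lasso removes the correlations caused by the sketch $B$. The independent sketch $B'$ then cancels the remaining bias, even though its individual entries may be very noisy.

### 3.3 General result

Let $d(\hat G,G)$ be the number of pairs on which two graphs differ. Suprema and infima below are over $n$-vertex graphs of maximum degree at most $\Delta$.

**Theorem 3.4 (Upper bound).** *Under (1.1), the estimator of Section 2 satisfies*

$$\sup_G\ \mathbb E\,d(\hat G,G)\le N^{1-c/4+o(1)} .$$

*In particular, $\inf_G\mathbb P(\hat G=G)\to1$ if $c>4$.*

**Theorem 3.5 (Lower bound).** *Under (1.1), every estimator $\tilde G$ satisfies*

$$\sup_G\ \mathbb E\,d(\tilde G,G)\ge N^{1-c/4-o(1)} .$$

*Moreover, $\inf_G\mathbb P(\tilde G=G)\to0$ if $c<4$.*

Together the theorems give $m^*(n,\Delta)=(4+o(1))N\log N/L$. The value is unchanged if the success probability $1/2$ is replaced by any constant in $(0,1)$.

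## 4 Examples

**Example 1: Arbitrary graphs.** Taking $\Delta=n-1$ gives the threshold $8n^2$. The bounds of [1] for this case are $\Omega(n^2/\log^2n)$ and $O(n^2\log n)$. Our hard instances are connected when $\Delta=n-1$, so the threshold for connected graphs of unrestricted degree is also $8n^2$.

**Example 2: Polynomial degree.** If $\Delta=n^{a+o(1)}$ with $0<a\le1$, the threshold is $4(1+1/a)\,n\Delta$. Any fixed positive multiple of $n\Delta$ traces already brings the expected number of errors below $n\Delta$ by a polynomial factor. With the same number of traces, First-Edge misses a constant fraction of the edges of a $\Delta$-regular graph, because it sees a given edge with probability $2/(n\Delta)$ per trace.

## 5 Conclusion

Exact network inference has a sharp threshold, and there is no gap between what is possible statistically and what is possible in polynomial time. Disjoint nearly complete graphs are asymptotically the hardest instances. Even on them, the infections after the first edge reduce the required number of traces by a factor of order $\log\Delta$.

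The results concern certain transmission at a known common rate, with $\Delta\to\infty$. Our error terms decay slowly, and the estimator is not tuned for practical sample sizes. We do not determine the threshold for connected graphs whose degree is much smaller than $n$.

## A Proofs

We realize the epidemic by placing an independent rate-one Poisson process of *arrows* on each oriented edge. A vertex is infected when an arrow points to it from an infected vertex.

### A.1 Proof of Lemma 2.1

By Chernoff's bound, w.o.p. every vertex is the source of at least $n_0=c\Delta(\log n)/(3L^2)$ traces in each auxiliary batch. In particular, all components are seen.

Let $u$ have degree $d\ge1$, and put $d'=\min(d,\lceil\Delta/F\rceil)$. When $i<d'$ neighbors have appeared in second place, the next trace from $u$ reveals another with probability $1-i/d\ge1-i/d'$. Comparison with a collector of $d'$ coupons shows that at least $d'$ neighbors appear, except with probability $d'e^{-n_0/d'}\le e^{-z}$. This proves the first assertion.

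Extend the sequence of traces from $u$ by independent copies. The concatenated arrivals then form independent rate-one Poisson processes, one for each neighbor. The first $\lceil n_0\rceil$ waiting times total at least $n_0/(2\Delta)\ge\mu$ w.o.p., so the extension does not change $B$. We may therefore take the $\mu B_{uj}$ to be independent $\mathrm{Poisson}(\mu A_{uj})$ variables.

Bernstein's inequality bounds the left side of (2.1) by $(\sqrt{2z/\mu}+z/\mu)\|x\|_{\partial u}$, except with probability $2e^{-z}$. Finally, $z/\mu=L^4$. ∎

### A.2 Proof of Lemma 3.1

Since $h$ is nondecreasing,

$$(\ell-r)_+=\int_0^{\bar t}\mathbf 1\{t\ge r,\ h(t-r)\ge1,\ h(t)\le M\}\,dt .$$

Let $U_r(t)$ be the set reached by time $t$ from $W$ started at time $r$, with $U_r(t)=\emptyset$ for $t<r$. Let $\eta_s(t)$ be the number of vertices of $W$ that, started at time $0$, reach $s$ by time $t$.

For fixed $t$, reverse time on $[0,t]$ and reverse every arrow. This preserves the law of the arrows. It turns the event $\{h(t-r)\ge1,\ h(t)\le M\}$ for source $s$ into $\{s\in U_r(t),\ \eta_s(t)\le M\}$. Hence

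$$\sum_s\mathbb E_s(\ell-r)_+=\mathbb E\int_0^{\bar t}\big|\{s\in U_r(t):\eta_s(t)\le M\}\big|\,dt.\tag{A.1}$$

Put $\varphi_r(t)=\min(\Delta,|U_r(t)|)$. Let $\mathcal U$ be generated by the times and endpoints of the arrows that enlarge $U_0$. Arrows into vertices already in $U_0$ do not affect $U_0$, so given $\mathcal U$ they remain independent Poisson processes.

When $y$ enters $U_0$ through an arrow from $x$, the value $\eta_y$ becomes $\eta_x$. A later arrow from $x'$ to $y$ increases $\eta_y$ by at most $\eta_{x'}$, and $y$ has at most $\varphi_0(t)$ neighbors with $\eta_{x'}>0$. Thus $\max_y\mathbb E[\eta_y(t)\mid\mathcal U]$ starts at one and does not jump at entry times. Gronwall's inequality between those times gives

$$\max_y\mathbb E[\eta_y(t)\mid\mathcal U]\le\exp\Big(\int_0^t\varphi_0\Big).$$

Define the $\mathcal U$-measurable time $t^*$ by $\int_0^{t^*}\varphi_0=\log K$. The hypothesis gives $t^*\le\bar t$. By Markov's inequality, for $t\le t^*$ the conditional expected number of $s$ with $\eta_s(t)>M$ is at most $kK/M$. Therefore (A.1) is at least

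$$\mathbb E\int_0^{t^*}\varphi_r\,dt-\frac{k\bar tK}{M}.$$

Finally, $\varphi_r\le\varphi_0$ pointwise, and $\varphi_r(t)$ has the law of $\varphi_0(t-r)$. Hence

$$\log K-\mathbb E\int_0^{t^*}\varphi_r\,dt=\mathbb E\int_0^{t^*}(\varphi_0-\varphi_r)\,dt\le\int_0^{\bar t}\big(\mathbb E\varphi_0(t)-\mathbb E\varphi_0(t-r)\big)dt\le\Delta r.\qquad∎$$

### A.3 Proof of Lemma 3.2

In this proof, run $X^\circ$ on $V'$ from time zero and write $g,w$ for $g^\circ,w^\circ$. The function $H$ still restarts in each block. The true trace agrees with $X^\circ$ until $u$ or $v$ is infected. Given $X^\circ$, neither is infected by time $t$ with probability $\exp(-\int_0^tg)$.

**Part (a).** By (3.1), a block has $I\gtrsim\tau^2g(t_0)/\Delta$. The source is connected to $\{u,v\}$, so eventually $g\ge1$. Let $i^*$ be the first index with $\sum_{i\le i^*}\tau g(i\tau)\ge1$. Then $\int_0^{i^*\tau}g\le1+2\Delta\tau$, so block $i^*$ is active with probability at least $L^{-3}$.

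On that event the trace contributes at least $L^{-C}\tau^2$ to $\mathcal I$. The main batch has $(1-o(1))\nu k$ traces with source in $V'$ in expectation, and $\nu\gtrsim\Delta\log n$. Chernoff's bound gives $\mathcal I\gtrsim\nu k\tau^2$ w.o.p. If $k>\Delta F$, then $\mathcal I\gtrsim F\log n$, and so $\mathcal I\ge10z$.

**Part (b).** Put $\bar t=F^4/\Delta$ and

$$\Phi=\int_0^{\bar t}\exp\Big(-\int_0^tg\Big)\,wH\,dt .$$

The blocks meeting $[0,\bar t]$ contribute at least $\mathbb E_s\Phi$ to $\mathcal I$ in expectation. Since $I\le3\tau^2$, they contribute at most $1/\Delta$ in any one trace. By Chernoff's bound with relative deviation $1/L$, it suffices to prove

$$\sum_{s\in V'}\mathbb E_s\Phi\ge(2-o(1))\,L/\Delta.\tag{A.2}$$

Let $W_0=(\partial u\cup\partial v)\cap V'$, so that $|W_0|\ge\Delta/F-1$. Form $W$ by keeping each vertex of $W_0$ independently with probability $F^{-2}$. Except with probability $e^{-\sqrt\Delta}$, we have $|W|\ge\Delta/(2F^3)$. In that case Lemma 3.1 applies on $V'$ with $M=\Delta/F^8$ and $K=\Delta/F^{14}$. Since $k\le\Delta F$, it gives, uniformly in $r$,

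$$\sum_s\mathbb E_s(\ell-r)_+\ge(1-o(1))L-\Delta r.\tag{A.3}$$

Let $J$ be the interval of length $\ell$ in that lemma. Let $\xi$ be the rank of the first kept vertex in the order in which $W_0$ is infected. After extending the order and the coin flips if necessary, $\xi$ is geometric with mean $F^2$ and is independent of $X^\circ$. In particular,

$$\mathbb E[F/\xi]=O(F^{-1}\log F)=o(1).$$

On $J$ we have $g\ge\xi$. We also have $g\le\Delta/F^5$ on $J$, unless at most $M$ of the first $\lfloor\Delta/(2F^5)\rfloor$ infected vertices of $W_0$ are kept. That event has probability at most $e^{-\sqrt\Delta}$. Outside it, both $\int_0^tg$ and $\tau\gamma$ are $o(1)$ on $J$, so (3.1) yields

$$(1+F/\xi)\,\Phi\ge(2-o(1))\int_J\frac Hg\,dt.\tag{A.4}$$

Fix $0<x\le1/\Delta$ and a block contained in $J$. Integrate the inequality $H/g\ge2x-x^2g/H$ from $t_0+x$ to $t_0+\tau$. Since $H'=g$, $H(t_0+x)\ge xg(t_0)$ and $H(t_0+\tau)\le\tau g(t_0+\tau)$, the block contributes at least

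$$2x(\tau-x)-x^2\log\frac\tau x-x^2\log\frac{g(t_0+\tau)}{g(t_0)} .$$

Because $x/\tau\le1/\log L$, the first two terms total at least $2(1-\varepsilon)x\tau$, where $\varepsilon=o(1)$ uniformly in $x$. The last logarithms telescope to at most $L$. Summing over blocks gives

$$\int_J\frac Hg\,dt\ge2(1-\varepsilon)x(\ell-2\tau)-Lx^2 .$$

Replace $x$ by $(1-\varepsilon)x$ and maximize over $0\le x\le1/\Delta$ to obtain

$$\int_J\frac Hg\,dt\ge2(1-\varepsilon)^2\int_0^{1/\Delta}(\ell-2\tau-Lx)_+\,dx .$$

Insert this in (A.4), take expectations, and sum over $s$. The exceptional events cost $O(k\bar t\Delta^{-1}e^{-\sqrt\Delta})$, which is negligible. By the independence of $\xi$ and $\Phi$, inequality (A.3), and $\Delta\tau=o(L)$,

$$\sum_s\mathbb E_s\Phi\ge(4-o(1))\int_0^{1/\Delta}\big((1-o(1))L-\Delta Lx\big)\,dx=(2-o(1))\frac L\Delta .$$

This is (A.2). ∎

### A.4 Proof of Lemma 3.3

Write $\theta=A_{uv}$. Order the active blocks trace by trace, and let the filtration contain all arrows up to the current time. In Steps 1–3, expectations of block quantities are conditional on the past at the start of the block. By Lemma 3.2, $z\lesssim\mathcal I$ w.o.p.

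Let $Z$ be defined like $\hat Z$, with $g_v$ in place of $\hat g_v$. For a function $f$, put

$$\mathcal M(f)=\sum\int wf\,\big[dX_u-(1-X_u)(g_u+\theta X_v)\,dt\big].$$

Then

$$T_{v\to u}=(\theta-\tfrac12)\langle Y,X_v\rangle+\mathcal M(Y)-\sum_{j\in V'}(B'_{uj}-A_{uj})\langle Y,X_j\rangle.\tag{A.5}$$

We compare this with the oracle statistic

$$T^*_{v\to u}=(\theta-\tfrac12)\langle Z,X_v\rangle+\mathcal M(Z).$$

**Step 1: Coupling within a block.** Build $X$ and $X^\circ$ from the same arrows, so that $X^\circ\subseteq X$. Let $t_u^\circ$ and $t_v^\circ$ be the times of the first arrows from $X^\circ$ to $u$ and to $v$, and let $X_u^\circ,X_v^\circ$ be the corresponding indicators. Given $X^\circ$, these times are independent, with hazard rates $g_u^\circ$ and $g_v^\circ$.

The process $Z^\circ=X_v^\circ-H_v(t\wedge t_v^\circ)$ satisfies $|Z^\circ|\le L$. Conditionally on $X^\circ$,

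$$\mathbb EZ^\circ=0,\qquad \mathbb E(Z^\circ)^2=\mathbb EX_v^\circ=1-e^{-H_v}\le H_v,\qquad \mathbb E[Z^\circ X_v^\circ]=H_ve^{-H_v}.\tag{A.6}$$

Let $\mathcal C=\sigma(X^\circ,t_u^\circ,t_v^\circ)$. Arrows whose tails currently lie outside $X^\circ$ remain Poisson given $\mathcal C$. Let $D$ be the set of vertices other than $v$ that are reached during the block from $v$, started at time $t_v^\circ$, along such arrows. Counting paths and using $(A^i)_{vj}\le\Delta^{i-1}$ gives

$$\mathbb P(j\in D\mid\mathcal C)\le\sum_{i\ge1}\frac{\tau^i(A^i)_{vj}}{i!}\le\frac L\Delta,\qquad \mathbb E[\,|D|\mid\mathcal C]\le L.\tag{A.7}$$

While $u$ is uninfected, every infection in $V'\setminus X^\circ$ descends from $v$. During this time,

$$Z=Z^\circ,\qquad X_v=X_v^\circ,\qquad 0\le X_j-X_j^\circ\le X_v^\circ\mathbf 1\{j\in D\}\quad(j\in V').\tag{A.8}$$

Also, $u$ can be infected before $t_u^\circ$ only if $v$ is already infected and $u\in D$. Put $\omega=(1-X_u)w$ and $\omega^\circ=(1-X_u^\circ)w^\circ$. By (3.1), (3.2) and (A.7),

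$$0\le\omega\le\omega^\circ,\qquad \mathbb E[\omega^\circ-\omega\mid\mathcal C]\lesssim(w^\circ)^2X_v^\circ.\tag{A.9}$$

**Step 2: The oracle test.** Let $\zeta$ be the contribution of one block to $(2\theta-1)(T^*_{v\to u}+T^*_{u\to v})$. By (3.1), $|\zeta|=o(1)$ uniformly.

We have $\mathbb E\int w^\circ H\le L^2I$ and $w^\circ\le2/F$. So (A.6), (A.8) and (A.9) give

$$\mathbb E\int\omega ZX_v\,dt=\mathbb E\int w^\circ H_ve^{-H}dt+o(I).$$

Adding the other direction yields $\mathbb E\zeta=(\tfrac12+o(1))I$.

The second moment of $\int\omega ZX_v\,dt$ is $\lesssim\tau I$. By (A.6)–(A.8), the second moment of the block's contribution to $\mathcal M(Z)$ is

$$\mathbb E\int\omega^2Z^2(g_u+\theta X_v)\,dt\le\mathbb E\int(w^\circ)^2g_u^\circ H_v\,dt+o(I).$$

The martingales for the two directions have no common jumps, so they are orthogonal. Moreover,

$$\tfrac12g^\circ H-(g_u^\circ H_v+g_v^\circ H_u)=\frac{d}{dt}\frac{(H_u-H_v)^2}{4}.$$

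The function being differentiated is nonnegative and starts at zero. Its derivative therefore has a nonnegative integral against the nonincreasing function $(w^\circ)^2$. By (3.1) and $H\le\tau g^\circ$, we also have $w^\circ g^\circ/2\le(1+o(1))e^{-H}$. It follows that

$$\mathbb E\zeta^2\le\tfrac12\,\mathbb E\int(w^\circ)^2g^\circ H\,dt+o(I)\le(1+o(1))I .$$

A second-order expansion gives $\mathbb Ee^{-\zeta/2}\le e^{-(1/8-\varepsilon)I}$ for a deterministic $\varepsilon=o(1)$. Multiplying over blocks produces a nonnegative supermartingale. Taking the full expectation,

$$\mathbb E\exp\Big(-\tfrac12\sum\zeta+(\tfrac18-\varepsilon)\mathcal I\Big)\le1.\tag{A.10}$$

**Step 3: Empirical norms and correlations.** We show that w.o.p.

$$\|X_v\|^2\lesssim\mathcal I,\qquad \|\hat Z-Z\|^2\lesssim\tau\mathcal I,\qquad \langle g_u,1\rangle\lesssim\Delta\mathcal I,\tag{A.11}$$

and

$$|\langle Z,X_j\rangle|\le\lambda_j/2\qquad\text{for all }j\in V'.\tag{A.12}$$

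The block variables $\int\omega X_v$ and $\int w^\circ H$ lie in $[0,\tau]$ and have means at most $L^2I$. By Lemma A.1(b), both of their sums are $\lesssim\mathcal I$. While $u$ is uninfected, clipping and Cauchy–Schwarz give $|\hat Z-Z|^2\le L^{10}\tau H_v$. This proves the first two bounds in (A.11).

For the third bound, consider a block with $g(t_0+\tau)\le2g(t_0)$. In it, $w$ varies by a factor of at most $L^C$, so

$$\int wg\,dt\lesssim\tau^{-1}\int w\,g(t_0)(t-t_0)\,dt\le\tau^{-1}\int w^\circ H\,dt .$$

Each trace has at most $2L$ other blocks, and each of these contributes at most $3\tau$. W.o.p. at most $2\nu k$ traces are used. Hence $\langle g_u,1\rangle\lesssim\mathcal I/\tau+\nu k\tau\lesssim\Delta\mathcal I$, by Lemma 3.2(a).

To prove (A.12), define for one block

$$Q_j=\int\omega ZX_j\,dt,\qquad b_j=\mathbb E\int(w^\circ)^2H_vX_j^\circ\,dt,\qquad b_0=\mathbb E\int w^\circ H_v\,dt .$$

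By (A.8),

$$\omega ZX_j=\omega^\circ Z^\circ X_j^\circ-(\omega^\circ-\omega)Z^\circ X_j^\circ+\omega Z^\circ(X_j-X_j^\circ).$$

The first term has mean zero given $X^\circ$. Using (A.6)–(A.9) for the other terms, and Cauchy–Schwarz for the second moment, we obtain

$$|Q_j|\le\tau,\qquad|\mathbb EQ_j|\lesssim b_j+b_0/\Delta,\qquad\mathbb EQ_j^2\lesssim\tau(b_j+b_0/\Delta).$$

Lemma A.1(a) gives $|\langle Z,X_j\rangle|\lesssim\sum(b_j+b_0/\Delta)+\tau z$, where the sum is over blocks.

Next, (A.9) implies $\mathbb E[\omega\mid\mathcal C]\ge\omega^\circ/2$, and hence $\mathbb E[\omega^2\mid\mathcal C]\ge(\omega^\circ)^2/4$. In addition, $\mathbb P(t_v^\circ\le t<t_u^\circ\mid X^\circ)\ge H_v/L^2$. Therefore

$$b_j\lesssim\mathbb E\int\omega^2X_vX_j\,dt,\qquad b_0\lesssim\mathbb E\int\omega X_v\,dt .$$

Applying Lemma A.1(b) to these two integrals shows that

$$|\langle Z,X_j\rangle|\lesssim\langle wX_v,X_j\rangle+\Delta^{-1}\big(\|X_v\|^2+z\big).$$

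This implies (A.12), because $F^{1/4}$ and $\Delta^{0.4}$ exceed every fixed power of $L$.

**Step 4: The Lasso.** Put $e=\hat Z-Z$ and $f=\sum_j\hat\beta_jX_j$, so that $Y=Z+e-f$. Compare the objective (2.2) with its value at zero, and use (A.12):

$$\tfrac12\|f\|^2+\sum_j\lambda_j|\hat\beta_j|\le\langle Z+e,f\rangle\le\tfrac12\sum_j\lambda_j|\hat\beta_j|+\|e\|^2+\tfrac14\|f\|^2 .$$

By (A.11),

$$\|f\|^2+\sum_j\lambda_j|\hat\beta_j|\lesssim\tau\mathcal I.\tag{A.13}$$

The optimality conditions also give $|\langle Y,X_j\rangle|\le2\lambda_j$.

**Step 5: Comparison with the oracle.** By (A.5), the difference $T_{v\to u}-T^*_{v\to u}$ consists of four terms. Each of the following bounds holds w.o.p.

1. Cauchy–Schwarz, (A.11) and (A.13) give $|\langle e-f,X_v\rangle|\lesssim\sqrt\tau\,\mathcal I$.

2. The process $e$ is adapted and continuous, and $|we|\le L^5\tau w\sqrt g\le\Delta^{-1/2}$. Lemma A.1(c), applied to $\Delta^{1/2}we$, gives
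$$|\mathcal M(e)|\le3\Delta^{1/2}\|e\|^2+\Delta^{-1/2}z\lesssim\Delta^{-1/2}\mathcal I .$$

3. Lemma A.1(c), applied to $\Delta^{-1/4}wX_j$, gives simultaneously for all $j$
$$|\mathcal M(X_j)|\le3\Delta^{-1/4}\|X_j\|^2+\Delta^{1/4}z\le3\Delta^{0.85}\lambda_j .$$
By linearity and (A.13), $|\mathcal M(f)|\lesssim\Delta^{-0.15}\mathcal I$.

4. The sketch $B'$ is independent of the vector $(\langle Y,X_j\rangle)_j$. By (2.1), the last term of (A.5) is at most $2L^5\|\lambda\|_{\partial u}$ in absolute value, where $\lambda$ is extended by zero outside $V'$. The triangle inequality, (3.1) and (A.11) give
$$\|\lambda\|_{\partial u}\le\Delta^{-1.1}\langle g_u,1\rangle+F^{1/4}\langle wX_v,\sqrt{g_u}\rangle+\Delta^{-0.1}\big(\|X_v\|^2+z\big)\lesssim F^{-1/4}\mathcal I .$$

The same bounds hold with $u$ and $v$ exchanged. Thus, outside an event of probability $n^{-L+O(1)}$, an error of the test implies $\sum\zeta\le F^{-1/5}\mathcal I$. Markov's inequality applied to (A.10) completes the proof. ∎

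### A.5 Proof of Theorem 3.4

There are at most $n(\Delta F+2)=N^{1+o(1)}$ pairs with $k\le\Delta F$. By Lemmas 3.2 and 3.3, each such tested pair is misclassified with probability at most $N^{-c/4+o(1)}$. Every other pair is classified correctly w.o.p., by Lemmas 2.1, 3.2(a) and 3.3. Summing over pairs proves the risk bound, and Markov's inequality gives exact recovery for $c>4$. ∎

### A.6 Proof of Theorem 3.5

Put $q=\Delta+1$. Form $\lfloor n/q\rfloor$ groups of $q$ vertices, and leave any remaining vertices isolated. In each group choose a set $S$ of size $\lfloor q/L\rfloor$. Pairs inside $S$ are *free*, and all other pairs in the group are edges. There are no edges between groups. Under the prior, each free pair is an edge independently with probability $1/2$. There are at least $nq/(6L^2)=N^{1-o(1)}$ free pairs.

Fix any graph $G$ in this family and a free edge $e=\{u,v\}$ of $G$. In Steps 1 and 2 the source is uniform in the group of $e$. Let $J_e$ be the interval between $t_u$ and $t_v$. On $J_e$, let $h\ge1$ be the infection rate of the uninfected endpoint.

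**Step 1: Occupation estimates.** We claim that

$$\mathbb E\int_{J_e}\frac{dt}h=(2+o(1))\frac L{q^2},\qquad\mathbb E\int_{J_e}\frac{dt}{h^2}=O(q^{-2}).\tag{A.14}$$

If $\{u,v'\}$ is another free edge, we also claim that

$$\mathbb E\int_{J_e}(1-X_u)X_vX_{v'}\frac{dt}h=O(q^{-2}).\tag{A.15}$$

Call the period with $i$ infected vertices *stage $i$*. Its total infection rate lies between $i(q-i)-|S|\min(i,q-i)$ and $i(q-i)$. This rate is always at least $\min(i,q-i)\,q/3$, and it equals $(1+o(1))iq$ for $i\le q/L$. Given the order of infections, the mean length of a stage is the reciprocal of its rate.

Up to stage $q/2$, a given vertex is infected next with conditional probability at most $3/q$. The next vertex lies in $S$ with conditional probability at most $3/L$.

For $i\le q/L$, the probability that $v$ has rank $i+1$ is $(1+o(1))/q$. The upper bound follows from the total rate. For the lower bound, $v$ is adjacent to every infected vertex outside $S$, so the probability is at least $q^{-1}(1-3i/q-3/L)$. Both endpoints are infected in stage $i$ with probability at most $(3i/q)^2$. Thus exactly one is infected with probability $(2+o(1))i/q$.

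Put $\varepsilon=(\log L)^{-1/2}$. Call stage $i\le q/2$ *atypical* if more than $\varepsilon i$ infected vertices lie in $S$, not counting the endpoints under consideration. A union bound over ranks shows that the stage is atypical and $v$ is infected with probability at most

$$(3i/q)\,2^i(3/L)^{\varepsilon i}\le(3i/q)\,2^{-i}.$$

If both $v$ and $v'$ are required to be infected, the bound is $(3i/q)^22^{-i}$. In a typical stage we have $(1-\varepsilon)i\le h\le i$.

Consequently, stage $i$ contributes $(2+o(1))/(iq^2)+O(2^{-i}/q^2)$ to the first integral in (A.14) when $i\le q/L$. It contributes $O(1/(iq^2))$ when $q/L<i\le q/2$. For $i\le q/2$, its contribution to the second integral is $O(1/(i^2q^2))$, and its contribution to (A.15) is $O(q^{-3})$.

After stage $q/2$, every uninfected vertex has rate at least $q/3$. The rest of $J_e$ therefore has expected length $O(1/q)$ and contributes $O(q^{-2})$ to each integral. Summing over stages proves (A.14) and (A.15).

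The same rate bound controls the total duration $\mathcal T$ of the trace:

$$\mathbb Ee^{q\mathcal T/6}\le\prod_{i\le q/2}\Big(1-\frac1{2i}\Big)^{-2}=O(q).$$

Hence the event $\mathcal T>L^2/q$ contributes $O(q^{-10})$ to the expectation of any variable bounded by a constant times $e^{4\mathcal T}$.

**Step 2: Likelihood ratios.** Let $R_e(t)$ be the likelihood ratio of $G-e$ to $G$ for the trace up to time $t$, and let $R_e$ be its final value. The ratio equals one before $J_e$ and grows at exponential rate one during $J_e$. At the end of $J_e$ it is multiplied by $1-1/h$, and afterwards it is constant. For fixed $0<\alpha<1$, it follows that

$$R_e^\alpha=1+M_e-C_e,\qquad C_e=\int_{J_e}R_e(t)^\alpha\,\psi(h)\,dt .$$

Here $M_e$ is the terminal value of a mean-zero square-integrable martingale, and

$$\psi(h)=h\big(1-(1-1/h)^\alpha\big)-\alpha=\frac{\alpha(1-\alpha)}{2h}+O(h^{-2}).$$

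During $J_e$ we have $1\le R_e(t)\le e^{\mathcal T}$. Step 1 therefore gives

$$1-\mathbb ER_e^\alpha=(\alpha(1-\alpha)+o(1))\,L/q^2.\tag{A.16}$$

Take $\alpha=1/2$. Then $\mathbb EM_e^2=O(L/q^2)$ by (A.14). Cauchy–Schwarz and the second bound in (A.14) give $\mathbb EC_e^2=O(L^2/q^3)$.

Let $f\ne e$ be a free edge in the same group. If $e$ and $f$ are disjoint, their martingales have no common jumps, so $\mathbb EM_eM_f=0$. If they share a vertex, (A.15) gives $\mathbb EM_eM_f=O(q^{-2})$. Thus

$$\big|\mathbb E(\sqrt{R_e}-1)(\sqrt{R_f}-1)\big|=\begin{cases}O(L^{3/2}q^{-5/2}),&e\cap f=\emptyset,\\ O(q^{-2}),&|e\cap f|=1.\end{cases}\tag{A.17}$$

**Step 3: The risk bound.** A uniform source in $V$ lies in a given group with probability $q/n$, and $R_e=1$ if the source lies outside the group of $e$. Let $\rho_e$ be the product of $R_e$ over the $m$ traces. By (1.1) and (A.16),

$$\mathbb E\rho_e^\alpha=N^{-c\alpha(1-\alpha)+o(1)} .$$

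Put $a_e=\mathbb E\sqrt{\rho_e}=N^{-c/4+o(1)}$. Fix $\delta>0$ and $0<\kappa<\min(1/2,\delta/c)$. Using $\alpha=\frac12\pm\kappa$, we find

$$\mathbb E\big[\sqrt{\rho_e}\,;\ \rho_e\notin[N^{-\delta},N^\delta]\big]\le a_eN^{-\delta\kappa+c\kappa^2+o(1)}=o(a_e).$$

Therefore the variable

$$\chi_e=a_e^{-1}\sqrt{\rho_e}\ \mathbf 1\{N^{-\delta}\le\rho_e\le N^\delta\}$$

has mean $1-o(1)$ and is at most $N^{c/4+\delta}$.

The two error probabilities of any test between $G$ and $G-e$ sum to at least

$$\mathbb E\min(1,\rho_e)\ge N^{-\delta/2}a_e\,\mathbb E\chi_e=N^{-c/4-\delta/2-o(1)} .$$

Under the prior, condition on all pairs except one, apply this bound, and sum over the free pairs. Since $\delta$ is arbitrary, the Bayes risk is at least $N^{1-c/4-o(1)}$.

**Step 4: Failure of exact recovery.** Let $c<4$ and $\delta<1-c/4$. With prior probability tending to one, $G$ has $P\ge nq/(20L^2)$ free edges. Fix such a $G$.

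For $e\ne f$, let $\kappa_{ef}=\mathbb E(\sqrt{R_e}-1)(\sqrt{R_f}-1)$ for a uniform source in $V$. This is zero for edges in different groups. Within a group it is $q/n$ times the expectation in (A.17). Both $\mathbb E\sqrt{R_e}$ and $\mathbb E\sqrt{R_f}$ lie in $[1-o(1),1]$, so

$$\mathbb E\sqrt{R_eR_f}\le(1+2|\kappa_{ef}|)\,\mathbb E\sqrt{R_e}\ \mathbb E\sqrt{R_f}.$$

Hence $\mathbb E\chi_e\chi_f\le e^{2m|\kappa_{ef}|}$. This bound is $N^{o(1)}$ for edges sharing a vertex. It is at most $\exp(q^{-1/3}\log N)$ for disjoint edges in one group. The average $\bar\chi=P^{-1}\sum_e\chi_e$ thus satisfies

$$\mathbb E\bar\chi^2\le1+\frac{N^{c/4+\delta}}P+\frac{2q}PN^{o(1)}+\frac{q^2}P\Big(e^{q^{-1/3}\log N}-1\Big).$$

The second and third terms tend to zero. If $q\le\sqrt n$, the last term is at most $n^{-1/2+o(1)}$. If $q>\sqrt n$, then $\log N=O(L)$, and the last term is $O(L^3q^{-1/3})$. By Chebyshev's inequality, $\bar\chi\to1$ in probability. So, with probability tending to one,

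$$\sum_e\rho_e\ge N^{-\delta/2}\sum_ea_e\chi_e\ge N^{1-c/4-\delta}\to\infty .$$

The prior is uniform, so the posterior probability of the true graph is at most $(1+\sum_e\rho_e)^{-1}$. This tends to zero in probability. For any estimator and any $\epsilon>0$, the probability of returning the true graph while its posterior probability is at most $\epsilon$ is itself at most $\epsilon$. The Bayes success probability therefore tends to zero, and so does the worst-case success probability. ∎

### A.7 Supplemental Results

We use the following standard forms of Freedman's inequality [7].

**Lemma A.1.** *Let $(\zeta_i)$ be an adapted sequence with almost surely finitely many nonzero terms, and let $\mathbb E_{i-1}$ denote conditional expectation given the past. Each of the following holds with probability at least $1-2e^{-z}$.*

*(a) If $|\zeta_i|\le b$, then*
$$\Big|\sum_i(\zeta_i-\mathbb E_{i-1}\zeta_i)\Big|\le b^{-1}\sum_i\mathbb E_{i-1}\zeta_i^2+bz .$$

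*(b) If $0\le\zeta_i\le b$, then*
$$\Big|\sum_i(\zeta_i-\mathbb E_{i-1}\zeta_i)\Big|\le\tfrac12\sum_i\mathbb E_{i-1}\zeta_i+2bz .$$

*(c) If a counting process $X$ has intensity $h$ and $\phi$ is predictable with $|\phi|\le1$, then, up to any almost surely finite stopping time,*
$$\Big|\int\phi\,(dX-h\,dt)\Big|\le\int\phi^2h\,dt+z .$$

*Proof.* For $|x|\le1$ we have $e^x\le1+x+x^2$. Hence the processes

$$\exp\sum_i\Big(\pm\frac{\zeta_i-\mathbb E_{i-1}\zeta_i}b-\frac{\mathbb E_{i-1}\zeta_i^2}{b^2}\Big)\qquad\text{and}\qquad\exp\Big(\pm\int\phi\,(dX-h\,dt)-\int\phi^2h\,dt\Big)$$

are nonnegative supermartingales started at one. The maximal inequality gives (a) and (c). Part (b) follows from (a) with $2b$ in place of $b$. ∎
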